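# Iterated-Logarithm Minimax Rates for Additive Spatial Interference with an Unknown Common Intercept

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the global average treatment effect from one experiment on $n$ minimally separated units in a cube of volume $O(n)$ in $\mathbb R^d$. When interference from beyond distance $s$ is at most $s^{-\gamma}$, the best known guarantee is $n^{-\gamma/(2\gamma+d)}$, obtained by cluster randomization. We determine how far this can be improved when spillovers are additive but arbitrarily heterogeneous, and untreated outcomes equal an unknown common intercept plus weakly correlated errors. For known $\gamma>d/2$, the minimax root mean squared error over all designs and estimators has exact order $n^{-1/2}\log\log n$. Under exponential decay it has order $n^{-1/2}\log^*n$. Both are cases of one formula, valid for every known decay bound that is eventually below such a power, which shows that the parametric rate is attainable only when interference has finite range. The optimal design randomizes treatment probabilities on nested grids. On a lattice with polynomial decay, the best rate for cluster randomization is $n^{-2\gamma/(4\gamma+d)}$, and this becomes the minimax rate over all designs if additivity is dropped.

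## 1. Introduction

An experimenter assigns a binary treatment to each of $n$ units located in $\mathbb R^d$ and measures each outcome once. Write $Y_i(\mathbf z)$ for the outcome unit $i$ would have under the assignment $\mathbf z\in\{0,1\}^n$. The target is the *global average treatment effect*
$$
\theta_n=\frac1n\sum_i\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big).
$$

Leung [12] assumes that treatments farther than $s$ from a unit change its outcome by at most $\psi(s)$. For $\psi(s)=s^{-\gamma}$ with $\gamma>d=2$, he obtains the rate $n^{-\gamma/(2\gamma+d)}$ by randomizing large squares. Faridani and Niehaus [6] extend this to all $d$ and $\gamma$. They also show that no design improves on it with a linear estimator, even if outcomes are additive in the treatments.

That lower bound allows untreated outcomes to have any spatial pattern. The models that motivate the theory, such as the Cliff–Ord autoregression with row-normalized weights and independent errors, have more structure. They take the form
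$$
Y_i(\mathbf z)=\alpha+\sum_jV_{ij}z_j+\varepsilon_i, \tag{1}
$$
with a common intercept and weakly correlated errors. The same form arises when $Y_i$ is a change from a pre-experimental measurement and $\alpha$ is a common trend. We ask what rate is possible in (1) when $\alpha$ and all $n^2$ coefficients are unknown, and the coefficients are restricted only by boundedness and decay. We suppose $\psi$ is known and is eventually at most $s^{-\gamma}$ for some $\gamma>d/2$. In the plane, this includes every $\psi$ allowed in [12].

Our main result is that the minimax root mean squared error, over all designs and all estimators, has order
$$
L_n/\sqrt n,
$$
where $L_n$ is the number of iterations of the map $s\mapsto\psi(s)^{-2/d}$ needed to get from a constant to $n^{1/d}$. This is of order $\log\log n$ for polynomial decay. For exponential decay it is of order $\log^*n$, the number of logarithms needed to bring $n$ below one. If $\alpha$ were known, the rate $n^{-1/2}$ would be attainable, so the factor $L_n$ is the price of a single scalar nuisance parameter.

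On a lattice, we also show that cluster randomization misses this rate by a power of $n$, and that every design does so if spillovers need not be additive. The table gives the rates for a lattice and $\psi(s)=\min\{1,s^{-\gamma}\}$ with $\gamma>d/2$. Its last column is the boundary case on which the recommendation of [12] is based.

| Untreated outcomes | Spillovers | Designs | Optimal rate | $\gamma=d=2$ |
|---|---|---|---|---|
| arbitrary | general or additive | all | $n^{-\gamma/(2\gamma+d)}$ ([6, 12], linear estimators) | $n^{-1/3}$ |
| $\alpha+\varepsilon_i$ | general | all | $n^{-2\gamma/(4\gamma+d)}$ (Theorem 3) | $n^{-2/5}$ |
| $\alpha+\varepsilon_i$ | additive | cluster-randomized | $n^{-2\gamma/(4\gamma+d)}$ (Theorem 3) | $n^{-2/5}$ |
| $\alpha+\varepsilon_i$ | additive | all | $n^{-1/2}\log\log n$ (Theorems 1, 2) | $n^{-1/2}\log\log n$ |

### 1.1 Related Literature

The closest papers are [12] and [6]. Related rates are derived in [13] for other estimands and cluster shapes and in [5] for treatments assigned to sites. Our faster rates are compatible with the lower bound of [6] because we restrict the untreated outcomes.

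Heterogeneous additive spillovers are studied by Eckles et al. [4] and Yu et al. [15]. The latter observe that, when the mean untreated outcome is known, a rescaled sample mean is unbiased for $\theta_n$. We measure the cost of not knowing that mean. Kandiros et al. [10] and Karwa and Airoldi [11] develop minimax theory for network experiments under exposure models, and Borusyak et al. [2] optimize designs for a known exposure mapping. Here any two units may interfere, with unknown strength.

Several of our tools are borrowed. The design is a many-stage version of randomized saturation [1, 9]. Each stage of the estimator uses inverse-variance scores like those of Cortez-Rodriguez et al. [3]. Balancing errors across scales is familiar from multilevel Monte Carlo [7], and the lower bounds start from the van Trees inequality [8]. The new ingredients are a martingale inequality (Lemma A.2) and a design showing that its order is sharp.

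### 1.2 Outline

Section 2 gives the model, design and estimator. Section 3 states the results and sketches the main idea, and Section 4 concludes. All proofs are in the appendix.

## 2. Setup

Let $\mathcal N_n\subset\mathbb R^d$ be the set of $n$ units and $\rho$ the sup metric. Write $Q(x,s)$ for the closed ball of radius $s$ about $x$, and $\mathcal N(i,s)=Q(i,s)\cap\mathcal N_n$.

**Assumption 1** (Increasing Domain). $\mathcal N_n\subset[0,C_0n^{1/d})^d$, and $\rho(i,j)\ge\rho_0>0$ for distinct units.

### 2.1 Spatial Interference

**Assumption 2** (Decay). The function $\psi\colon\mathbb R_+\to\mathbb R_+$ is non-increasing. For some $\gamma>d/2$ and $s_0\ge2$, we have $\psi(s)\le s^{-\gamma}$ whenever $s\ge s_0$.

The condition $\sum_s s\,\psi(s)<\infty$ of [12] implies $s^2\psi(s)\to0$, so in the plane it implies Assumption 2 with $\gamma=2$.

**Assumption 3** (Outcomes). Potential outcomes satisfy (1) with non-random $\alpha$ and $\mathbf V$ such that, for all $i$ and $s\ge0$,
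$$
|\alpha|\le1,\qquad \sum_j|V_{ij}|\le1,\qquad \sum_{j:\rho(i,j)>s}|V_{ij}|\le\psi(s).
$$
The error vector has mean zero, and its covariance matrix has operator norm at most one.

For additive outcomes, the tail condition is exactly the interference bound in Assumption 3 of [12]. The estimand is $\theta_n=n^{-1}\sum_{i,j}V_{ij}$.

A *design* is a random element $\omega$, independent of the errors, that determines the assignment $\mathbf D$. An *estimator* is any function of $\omega$ and the outcomes $Y_i=Y_i(\mathbf D)$. Both may depend on $\psi$ and the locations. The minimax risk is
$$
\mathcal R_n(\psi)=\inf_{\text{design},\,\hat\theta}\ \sup\ \mathbf E[(\hat\theta-\theta_n)^2]^{1/2},
$$
where the supremum is over all models satisfying Assumption 3. Throughout, $n$ is sufficiently large. Constants $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d,C_0,\rho_0,\gamma,s_0$.

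**Remark 1** (Known intercept). The entries of $\mathbf V$ with $2^k<\rho(i,j)\le2^{k+1}$ have absolute row sums at most $\psi(2^k)$ and absolute column sums $\lesssim2^{kd}\psi(2^k)$. Schur's test gives $\|\mathbf V\|\lesssim1+\sum_k2^{kd/2}\psi(2^k)\lesssim1$, where we may replace $\psi$ by $\min\{\psi,1\}$. Hence, if $\alpha$ is known and units are treated independently with probability $1/2$, the estimator $2(\bar Y-\alpha)$ of [15] is unbiased with variance $O(1/n)$.

**Remark 2** (Cliff–Ord model). Let $\mathbf Y=\alpha_0\mathbf 1+\lambda\boldsymbol\Omega\mathbf Y+\operatorname{diag}(\boldsymbol\beta)\mathbf D+\mathbf e$. Suppose $\boldsymbol\Omega$ is row-normalized, $|\lambda|<1$, the slopes $\beta_i$ are bounded, and the errors are independent and centered with bounded variances. Then (1) holds with $\alpha=\alpha_0/(1-\lambda)$. If the rows of $(\mathbf I-\lambda\boldsymbol\Omega)^{-1}$ have tails of order $\psi$, the bound in Remark 1 gives Assumption 3 after rescaling. Our upper bound therefore covers this model. Our lower bound concerns the whole class in Assumption 3, and particular submodels may be easier.

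Define $\Phi(s)=\psi(s)^{-2/d}\in(0,\infty]$, with $\Phi(\infty)=\infty$. The *depth* of $\psi$ is
$$
L_n=\min\{k\ge1:s_k\ge n^{1/d}\},\qquad\text{where } s_{k+1}=\Phi(s_k).
$$
Put $a=2\gamma/d>1$. Then $\Phi(s)\ge s^a$ for $s\ge s_0$, so $s_k\ge2^{a^k}$ and $L_n\lesssim\log\log n$.

### 2.2 Design and Estimator

The design draws a treatment probability for each cell of a sequence of nested grids, from coarse to fine.

*Grids.* Let $b=a^{1/3}$, $t_1=s_0$, and
$$
t_{h+1}=\min\big\{\Phi(t_h)^{1/b^2},\ n^{1/(b^2d)}\big\}.
$$
Stop at the first index $H$ with $t_H\ge n^{1/(b^3d)}$. Let $r_h$ be the smallest power of two that is at least $4t_h^b$. The *cells of height $h$* are the half-open cubes of the grid $r_h\mathbb Z^d$, and $\mathbb R^d$ is the *root*, of height $H+1$.

Write $c^+$ for the parent of a cell $c$ and $c_h(i)$ for the height-$h$ cell containing $i$. Let $\mathcal C_h(x)$ be the set of height-$h$ cells meeting $Q(x,t_h)$. It has at most $2^d$ members.

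*Probe cells.* Let $\kappa=1-1/b$, and let $m$ be the number of height-$H$ cells that contain units. Let $A$ be the union of the $\lceil n^{-\kappa/4}m\rceil$ most populous of these. This region will supply a rough estimate of $\alpha$.

Set $Z_{H+1}=A$. For $h=H,\dots,1$, call a height-$h$ cell a *probe* if it belongs to $\mathcal C_h(x)$ for some $x\in Z_{h+1}$, and let
$$
Z_h=\{x:|\mathcal C_h(x)|>1\}\ \cup\ \bigcup\{\text{probes of height }h\}.
$$
All other cells, including the root, are *regular*. These definitions involve no randomness. They imply that $Z_h\supseteq Z_{h+1}$ and that every child of a probe is a probe.

*A Markov chain.* Regular cells carry a state $(w,p)$, consisting of a weight and a probability. To *split* a state between $p_-<p<p_+$, draw $p'\in\{p_-,p_+\}$ with mean $p$ and set
$$
w'=w+(1-wp)\frac{p'-p}{\operatorname{Var}(p')}. \tag{2}
$$
Then $\mathbf E[w']=w$ and $\mathbf E[w'p']=1$. The chain starts at $(0,1/16)$ and moves as follows.

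1. If $w=0$, split between $\frac1{32H}$ and $\frac1{16}+\frac1{32H}$.
2. If $w<0$, split between $p-\frac1{64H^2}$ and $\frac18$.
3. If $wp>1$, split between $\frac{1-4p}{w-4}$ and $\frac14$.
4. If $wp=1$, do not move.

Lemma A.3 shows that this is well defined for $H$ steps, with $0<p\le1/4$.

*Design.* Give the root the initial state and put $P(\text{root})=1/16$. Then move down the grids, using independent randomness for each cell.

- A regular cell $c$ takes one step of the chain from its parent's state. Call the result $(w(c),P(c))$.
- A probe $c$ of height $h$ receives $P(c)=(1\pm2^{-h-1})P(c^+)$, with a fair sign.

Any product of probe factors along a branch lies in $[1/2,2]$, so $0<P(c)\le1/2$. Finally, treat the units independently, unit $i$ with probability $P(c_1(i))$.

*Estimator.* Let $\mathcal G_h$ be generated by the draws at heights $h$ and above. For a cell of height $h$, define
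$$
S(c)=\frac{P(c)-P(c^+)}{\operatorname{Var}(P(c)\mid\mathcal G_{h+1})},
$$
with $S(c)=0$ if the variance vanishes. Starting from $W_{H+1}(i)=0$ and $U_{H+1}(i)=1$, let
$$
\begin{aligned}
W_h(i)&=W_{h+1}(i)+\sum_{c\in\mathcal C_h(i)}\big(1-W_{h+1}(i)P(c^+)\big)S(c),\\
U_h(i)&=U_{h+1}(i)\Big(1-\sum_{c\in\mathcal C_h(i)}P(c^+)S(c)\Big),\qquad i\in A.
\end{aligned} \tag{3}
$$
With $W(i)=W_1(i)$ and $U(i)=U_1(i)$, the estimator is
$$
\hat\theta=\frac1n\sum_iW(i)(Y_i-\hat\alpha). \tag{4}
$$
Here $\hat\alpha$ is the ratio $\sum_{i\in A}U(i)Y_i/\sum_{i\in A}U(i)$ truncated to $[-1,1]$, or zero if the denominator vanishes.

## 3. Rate-Optimal Designs

### 3.1 Rate of Convergence

**Theorem 1.** *Under Assumptions 1–3, the design of Section 2.2 and the estimator (4) satisfy $\mathbf E[(\hat\theta-\theta_n)^2]\lesssim L_n^2/n$.*

The next result shows that no procedure has a better rate.

**Theorem 2.** *Under Assumptions 1 and 2, for every design and estimator there is a model satisfying Assumption 3 for which $\mathbf E[(\hat\theta-\theta_n)^2]\gtrsim L_n^2/n$. The errors may be taken bounded and i.i.d. with a known density. Consequently,*
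$$
\mathcal R_n(\psi)\asymp L_n/\sqrt n .
$$

### 3.2 Examples

*Polynomial decay.* If $\psi(s)=\min\{1,s^{-\gamma}\}$ with $\gamma>d/2$, then $s_k=s_0^{a^k}$, so $\mathcal R_n(\psi)\asymp n^{-1/2}\log\log n$. The exponent affects only the constant.

*Exponential decay.* If $\psi(s)=e^{-\lambda s}$ with $\lambda>0$, then $\Phi(s)\le e^{e^s}$ and $\Phi(\Phi(s))\ge e^s$ for large $s$. Hence $\mathcal R_n(\psi)$ has order $n^{-1/2}\log^*n$.

*Finite range.* The depth is bounded in $n$ exactly when some $s_k$ is infinite. Under Assumption 2, the parametric rate is therefore attainable if and only if $\psi$ vanishes beyond some distance.

**Remark 3** (Necessity of a decay condition). If $\psi(s)=\min\{1,s^{-\gamma}\}$ with $\gamma<d/2$, a polynomial loss is unavoidable. Apply Lemma A.1 to the parameters $(\alpha,u)$, with $V_{ij}=u/n$ and half-widths $1$ and $\psi(C_0n^{1/d})$. The direction $\mathbf v=(-\bar D,1)$ has $\mathbf X\mathbf v=0$ and gives $\mathcal R_n(\psi)\gtrsim n^{-\gamma/d}$.

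### 3.3 Cluster Randomization and Non-Additive Interference

Call a design *cluster-randomized* if it fixes a non-random partition of the units and treats the parts independently with a common probability $p$. The parts may have any shapes and sizes, and $p$ may depend on $n$.

The *non-additive class* consists of the models $Y_i(\mathbf z)=\alpha+f_i(\mathbf z)+\varepsilon_i$, with $\alpha$ and the errors as in Assumption 3. The functions $f_i$ are non-random, with $f_i(\mathbf 0)=0$ and $|f_i|\le1$. They satisfy $|f_i(\mathbf z)-f_i(\mathbf z')|\le\psi(s)$ whenever $\mathbf z$ and $\mathbf z'$ agree on $\mathcal N(i,s)$. This class contains that of Assumption 3.

**Theorem 3.** *Let $\mathcal N_n=\{0,\dots,N-1\}^d$ with $n=N^d$, and let $\psi(s)=\min\{1,s^{-\gamma}\}$ with $\gamma>d/2$.*

*(a) There are a cluster-randomized design and an estimator with root mean squared error $\lesssim n^{-2\gamma/(4\gamma+d)}$ over the non-additive class.*

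*(b) Over the non-additive class, every design and estimator have worst-case root mean squared error $\gtrsim n^{-2\gamma/(4\gamma+d)}$.*

*(c) For cluster-randomized designs, the bound in (b) holds even over the additive class of Assumption 3.*

The design in (a) uses cubes, as in [12], but treats all except a vanishing fraction of them.

### 3.4 Proof Sketch

Consider an estimator $n^{-1}\sum_iw(i)Y_i$ and $K$ nested grids, ordered from coarse to fine. Pick a unit at random. Let $w_k$ and $x_k$ be the average weight and the average treatment in its cell of the $k$th grid. Both are martingales in $k$.

Insensitivity to $\alpha$ requires $w_k$ to have mean close to zero. Next, spillovers may act across cells of grid $k+1$ with a strength that varies between cells of grid $k$. If the two grids are far enough apart, accuracy requires the average of $w_{k+1}x_{k+1}$ to be close to one within most cells of grid $k$. The depth $L_n$ counts how many such grids fit into the region.

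Under these constraints, the pair $(w_k,x_k)$ can come to rest only on the hyperbola $wx=1$, where $w\ge1$. Since the weights have mean zero, part of the population must keep moving at every scale. Lemma A.2 shows that doing so for $K$ scales forces the mean squared weight to be at least of order $K^2$. The errors then contribute a variance of order $K^2/n$.

The chain of Section 2.2 attains this order. The probes extend the constraint to neighboring units on opposite sides of a cell boundary. They inflate the weights, but only on a small part of the region.

## 4. Conclusion

With additive spillovers, a common intercept and weakly correlated errors, the rates of [12] improve to $L_n/\sqrt n$ and no further, for every decay function allowed there. The gain comes from restricting the outcome model, and it does not apply to arbitrary untreated outcomes. On a lattice with polynomial decay, reaching this rate requires both additivity and a departure from cluster randomization.

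Our results concern rates. The constants in Theorem 1 are large, and we make no claim about performance at moderate $n$. We have not derived a limit distribution or a variance estimator for (4), and the boundary case $\gamma=d/2$ remains open.

## Appendix A. Proofs

### A.1 The Lower Bound

Let $\varphi(x)=\cos^2(\pi x/2)\mathbf 1\{|x|\le1\}$. This density is continuously differentiable. It has mean zero, variance below one, and Fisher information $\pi^2$. We say that $u$ has *half-width* $\tau>0$ if $u/\tau$ has density $\varphi$. The first lemma is a form of the van Trees inequality [8].

**Lemma A.1.** *Let $\mathbf Y=\mathbf X\mathbf u+\boldsymbol\varepsilon$, where $\mathbf X$ is a function of $\omega$. Suppose that $\omega$, the $u_k$ and the $\varepsilon_i$ are independent, that $u_k$ has half-width $\tau_k$, and that $\varepsilon_i$ has density $\varphi$. Put $\mathbf T=\operatorname{diag}(\tau_k)$. For any fixed vector $\mathbf g$ and any estimator,*
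$$
\pi^2\,\mathbf E[(\hat\theta-\mathbf g'\mathbf u)^2\mid\omega]\ \ge\ \max_{\mathbf v\ne0}\frac{(\mathbf g'\mathbf v)^2}{\|\mathbf X\mathbf v\|^2+\|\mathbf T^{-1}\mathbf v\|^2}\ =\ \min_{\mathbf y}\big\{\|\mathbf y\|^2+\|\mathbf T(\mathbf g-\mathbf X'\mathbf y)\|^2\big\}.
$$
*Both expressions equal $\mathbf g'(\mathbf X'\mathbf X+\mathbf T^{-2})^{-1}\mathbf g$.*

*Proof.* Fix $\omega$ and assume the conditional risk is finite. The joint density $q$ of $(\mathbf u,\mathbf Y)$ is continuously differentiable with compact support. The score $\mathbf v'\nabla_{\mathbf u}\log q$ is a sum of independent centered terms, with variance $\pi^2(\|\mathbf X\mathbf v\|^2+\|\mathbf T^{-1}\mathbf v\|^2)$. Integration by parts in $\mathbf u$ shows that its product with $\hat\theta-\mathbf g'\mathbf u$ has mean $\mathbf g'\mathbf v$. The Cauchy–Schwarz inequality gives the bound.

The maximum equals the stated quadratic form. So does the minimum, which is the least squared norm of a solution $(\mathbf y,\mathbf e)$ of $\mathbf X'\mathbf y+\mathbf T^{-1}\mathbf e=\mathbf g$. ∎

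**Lemma A.2.** *Let $(w_k)_{k=0}^K$ and $(x_k)_{k=0}^K$ be martingales for a filtration $(\mathcal F_k)$ on a finite probability space, with $0\le x_k\le1$. Put $e_k=\mathbb E[w_{k+1}x_{k+1}\mid\mathcal F_k]-1$. If $|\mathbb Ew_0|\le1/20$ and $\mathbb E|e_k|\le1/(8000K^2)$ for all $k<K$, then $\mathbb Ew_K^2\ge K^2/32$.*

*Proof.* We may assume $\mathbb Ew_K^2\le K^2$. Define
$$
\delta=\frac1{400K^2},\qquad y_k=x_k+\delta\in[\delta,2],\qquad J_k=\mathbb E[1/y_k]\ge\tfrac12 .
$$
For $k<K$, write $\Delta w=w_{k+1}-w_k$, $\Delta y=y_{k+1}-y_k$ and $\sigma_k^2=\mathbb E(\Delta w)^2$. We have
$$
\mathbb E[\Delta w\,\Delta y\mid\mathcal F_k]=1+e_k+\delta w_k-w_ky_k .
$$
Divide by $y_k$ and take expectations. Since $\mathbb E[y_k^{-2}]\le J_k/\delta$,
$$
\mathbb E\Big[\Delta w\frac{\Delta y}{y_k}\Big]\ \ge\ J_k-|\mathbb Ew_0|-\frac{\mathbb E|e_k|}{\delta}-\delta K\sqrt{J_k/\delta}\ \ge\ J_k-\frac1{10}-\frac{\sqrt{J_k}}{20}\ \ge\ \frac{J_k}2. \tag{5}
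$$

We bound $\mathbb E[(\Delta y/y_k)^2]$ in two ways. The identity
$$
\frac1{y_{k+1}}-\frac1{y_k}+\frac{\Delta y}{y_k^2}=\frac{(\Delta y)^2}{y_k^2\,y_{k+1}}
$$
shows that it is at most $2(J_{k+1}-J_k)$. The inequality $\mathbb E[(\Delta y)^2\mid\mathcal F_k]\le\mathbb E[y_{k+1}^2\mid\mathcal F_k]\le2y_k$ shows that it is at most $2J_k$. Applying Cauchy–Schwarz to (5),
$$
\frac{J_k^2}4\ \le\ 2\sigma_k^2\min\{J_{k+1}-J_k,\ J_k\}\ \le\ 4\sigma_k^2J_k^2\Big(\frac1{J_k}-\frac1{J_{k+1}}\Big).
$$
The last step uses $\min\{x,y\}\le2xy/(x+y)$. Summing over $k$ gives $\sum_k\sigma_k^{-2}\le16/J_0\le32$. Therefore $\mathbb Ew_K^2\ge\sum_k\sigma_k^2\ge K^2/32$. ∎

**Proof of Theorem 2.** Take i.i.d. errors with density $\varphi$. It suffices to bound the average risk under a prior supported on models satisfying Assumption 3.

Let $K=\lfloor L_n/4\rfloor$, and let $K_0$ be a sufficiently large constant. If $K<K_0$, take $\alpha=0$ and $\mathbf V=u\mathbf I$, with $u$ of half-width one. Lemma A.1 gives risk at least $1/(\pi^2(n+1))$, which is enough. From now on, $K\ge K_0$.

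*Step 1: scales.* For $0\le k\le K$, let $j_k=L_n-1-2k$, and let $\lambda_k$ be the largest power of two not exceeding $s_{j_k}$. Then $s_0\le\lambda_k<n^{1/d}$. The grid of side $\lambda_k$ induces a partition $\mathcal B_k$ of the units. These partitions are nested, and $|\mathcal B_k|\lesssim n/\lambda_k^d$.

For $k<K$, put $\tau_k=\psi(\lambda_{k+1})/K\le1/K$. We have
$$
\psi(\lambda_{k+1})\ge\psi(s_{j_k-2})=s_{j_k-1}^{-d/2},\qquad \lambda_k\ge s_{j_k-1}^a/2,\qquad j_k-1\ge2K .
$$
Since $s_j\ge2^{a^j}$ and $K\ge K_0$,
$$
\lambda_k^d\tau_k^2\ \ge\ 2^{-d}K^{-2}\,2^{(a-1)d\,a^{2K}}\ \ge\ K^8 . \tag{6}
$$

*Step 2: prior.* Let $\alpha$ have half-width one. For $k<K$ and $B\in\mathcal B_k$, let $u_{k,B}$ have half-width $\tau_k$. Take all of these independent. Writing $B_k(i)$ for the block of $\mathcal B_k$ containing $i$, set
$$
V_{ij}=\sum_{k<K}u_{k,B_k(i)}\frac{\mathbf 1\{j\in B_{k+1}(i)\}}{|B_{k+1}(i)|}.
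$$
Absolute row sums are at most one. The $k$th term reaches beyond distance $s$ only if $\lambda_{k+1}>s$, and it then contributes at most $\tau_k\le\psi(s)/K$. So Assumption 3 holds, and
$$
\theta_n=\sum_{k<K}\sum_{B\in\mathcal B_k}\frac{|B|}n\,u_{k,B}.
$$

*Step 3: risk.* Fix $\omega$. Let $\mathbb E$ denote averaging over units, and let $\mathcal F_k$ be generated by $\mathcal B_k$. For $w\in\mathbb R^n$, put $w_k=\mathbb E[w\mid\mathcal F_k]$ and $x_k=\mathbb E[\mathbf D\mid\mathcal F_k]$, and define $e_k$ as in Lemma A.2.

The column of $\mathbf X$ for $\alpha$ is $\mathbf 1$, and the column for $u_{k,B}$ is $x_{k+1}\mathbf 1_B$. Taking $\mathbf y=w/n$ in Lemma A.1, we find that $\pi^2$ times the conditional risk is at least
$$
\min_w\Big\{\frac{\mathbb Ew^2}n+(\mathbb Ew)^2+\sum_{k<K}\tau_k^2\sum_{B\in\mathcal B_k}\Big(\frac{|B|}n\Big)^2e_k(B)^2\Big\}.
$$

Suppose some $w$ makes this expression smaller than $K^2/(32n)$. Then $\mathbb Ew_K^2\le\mathbb Ew^2<K^2/32$. Also $|\mathbb Ew|\le K/\sqrt n\le1/20$, because $n\ge s_{L_n-1}\ge2^{a^{4K-1}}$. Finally, by Cauchy–Schwarz and (6),
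$$
(\mathbb E|e_k|)^2\le|\mathcal B_k|\,\frac{K^2}{n\tau_k^2}\lesssim K^{-6}.
$$
For $K\ge K_0$ these three facts contradict Lemma A.2. Thus the conditional risk is at least $K^2/(32\pi^2n)$ for every $\omega$. ∎

### A.2 The Upper Bound

We first record the properties of the scales:
$$
t_{h+1}\ge t_h^b,\qquad \psi(t_H)\le n^{-1/2},\qquad \sum_{h=2}^Hr_h^{d/2}\psi(t_{h-1})\lesssim1,\qquad H\le3L_n+1. \tag{7}
$$
The first two follow from $\Phi(t)\ge t^{b^3}$ and the stopping rule. In particular, $t_h\ge2^{b^{h-1}}$. For the third, $\psi(t_{h-1})\le t_h^{-b^2d/2}$, so the $h$th term is $\lesssim t_h^{-(b^2-b)d/2}$.

For the fourth, the map $F=\Phi^{1/b^2}$ is non-decreasing with $F(t)\ge t^b$. Hence $F(F(F(t)))\ge\Phi(t)$. If $H>3L_n+1$, then $t_{h+1}=F(t_h)$ for all $h\le3L_n$. This gives $t_{3L_n+1}\ge s_{L_n}\ge n^{1/d}$, contradicting the stopping rule.

We also have $r_H^d\lesssim n^{1/b}$. By Assumption 1, $m\asymp n/r_H^d\gtrsim n^\kappa$. The number $n_A$ of units in $A$ is at least $n^{1-\kappa/4}$.

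**Lemma A.3.** *The chain is well defined for $H$ steps, with $0<p\le1/4$. The maximum $M$ of $|w|+1/p$ along its path satisfies $M\lesssim H^2$ and $\mathbf E[M^2]\lesssim H^2$.*

*Proof.* By (2), the two outcomes of a split have weights
$$
w_+=\frac{1-wp_-}{p-p_-},\qquad w_-=\frac{wp_+-1}{p_+-p}.
$$

Suppose rule 3 is applied at a state with $p\le1/8$. Then $w>8$, $0<p_-<p$, and $w_-=1/p_-\le2w$. Since $\mathbf E[w'p']=1$, we also have $w_+p_+=1$. The chain therefore stops after this step.

Under rule 1, the upper outcome has $16<w\le32$ and $1/16<p\le3/32$. Rule 3 follows, and $M\lesssim1$ on these paths. The lower outcome has probability $1/(2H)$ and weight $-32H$.

While rule 2 keeps selecting its lower outcome, $p$ stays in $[\frac1{64H},\frac1{32H}]$. The weight stays negative, and $|w|$ is replaced at each step by $(|w|+8)/(1-8p)$. Hence
$$
|w|\le40H\Big(1-\frac1{4H}\Big)^{-H}\le54H .
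$$
At each such step, the upper outcome has probability at most $1/(6H^2)$. It has $p=1/8$ and $64H^2\le w\le192H^2$, and rule 3 follows.

So $M\lesssim H^2$ always, and $M\lesssim H$ outside an event of probability at most $1/(12H^2)$. ∎

**Lemma A.4.** *(a) If $h=H+1$ or $i\notin Z_h$, then $c_h(i)$ is regular and $W_h(i)=w(c_h(i))$.*

*(b) If $h\le H$ and $c\in\mathcal C_h(i)$, then $\mathbf E[W_h(i)P(c)\mid\mathcal G_{h+1}]=1$. If also $i\in A$, then $\mathbf E[U_h(i)P(c)\mid\mathcal G_{h+1}]=0$.*

*Proof.* Part (a) holds at the root. Assume it holds at height $h+1$, and let $c\in\mathcal C_h(i)$ be regular. By the definition of probes, $i\notin Z_{h+1}$. Therefore $Q(i,t_h)\subset c_{h+1}(i)$, which gives $c^+=c_{h+1}(i)$ and $W_{h+1}(i)=w(c^+)$. By (2), the summand for $c$ in (3) is
$$
\big(1-W_{h+1}(i)P(c^+)\big)S(c)=w(c)-w(c^+). \tag{8}
$$
If $i\notin Z_h$, then $\mathcal C_h(i)$ consists of one regular cell, and (a) follows at height $h$.

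Given $\mathcal G_{h+1}$, distinct height-$h$ cells move independently with centered increments. So if $P(c)$ has positive conditional variance,
$$
\operatorname{Cov}(W_h(i),P(c)\mid\mathcal G_{h+1})=1-W_{h+1}(i)P(c^+),
$$
and the first claim in (b) follows. If the variance is zero, then $c$ is regular and rule 4 applies. In that case $W_{h+1}(i)P(c^+)=w(c^+)P(c^+)=1$, and the claim again follows.

For $i\in A$, every cell in $\mathcal C_h(i)$ is a probe. The same calculation gives conditional covariance $-U_{h+1}(i)P(c^+)$, which proves the second claim. ∎

**Lemma A.5.** *We have $n^{-1}\sum_i\mathbf E[W(i)^2]\lesssim H^2$. Moreover, all $|W(i)|$ and $|U(i)|$ are bounded by a non-random sequence $\beta_n=n^{o(1)}$.*

*Proof.* *Step 1: individual weights.* If $i\notin Z_1$, then $W(i)$ is a weight of the chain, and Lemma A.3 applies. Otherwise, let $h\le H$ be the largest height with $i\in Z_h$. The cells in $\mathcal C_h(i)$ are children of the regular cell $c_{h+1}(i)$, and $W_{h+1}(i)=w(c_{h+1}(i))$. For $l<h$, the cells in $\mathcal C_l(i)$ are probes descended from cells in $\mathcal C_h(i)$.

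Let $M_i$ be the maximum of $|w(c)|+1/P(c)$ over $c_{h+1}(i)$ and the regular members of $\mathcal C_h(i)$. There are at most $2^d+1$ such cells, and each has the law of a state of the chain. Hence $M_i\lesssim H^2$ and $\mathbf E[M_i^2]\lesssim H^2$.

By (8), a regular summand in (3) at height $h$ has size at most $2M_i$. For a probe $c\in\mathcal C_l(i)$ with $l\le h$, we have $|S(c)|=2^{l+1}/P(c^+)$ and $1/P(c^+)\le2M_i$. Therefore
$$
|W_l(i)|+2M_i\le(1+2^{d+l+1})\big(|W_{l+1}(i)|+2M_i\big),\qquad l\le h .
$$
Iterating gives $|W(i)|\le2^{Ch^2}M_i$. Similarly $|U(i)|\le2^{CH^2}$. The second claim follows because $H\lesssim\log\log n$.

*Step 2: counting.* Let $\Gamma_l$ be the union of the hyperplanes bounding the height-$l$ cells. A point of $Z_l$ is within $t_l$ of $\Gamma_l$ or within $t_l+r_l$ of $Z_{l+1}$. For $l<H$ we have $t_l+r_l\le9t_{l+1}$, and the $t_l$ grow at least geometrically. So a point of $Z_h$ is within $Ct_l$ of $\Gamma_l$ for some $l\ge h$, or within $Cr_H$ of $A$. By Assumption 1,
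$$
\frac{|Z_h\cap\mathcal N_n|}n\lesssim\sum_{l=h}^H\frac{t_l}{r_l}+n^{-\kappa/4}\lesssim t_h^{1-b}+n^{-\kappa/4}.
$$
Combining the two steps,
$$
\frac1n\sum_i\mathbf E[W(i)^2]\lesssim H^2\Big(1+\sum_{h=1}^H2^{Ch^2}\big(t_h^{1-b}+n^{-\kappa/4}\big)\Big).
$$
The sum is bounded, since $t_h\ge2^{b^{h-1}}$ and $H\lesssim\log\log n$. ∎

**Proof of Theorem 1.** Write $\|\cdot\|_2$ for the $L^2$ norm and $\bar W=n^{-1}\sum_iW(i)$. Then
$$
\hat\theta-\theta_n=\frac1n\sum_{i,j}V_{ij}\big(W(i)D_j-1\big)+\frac1n\sum_iW(i)\varepsilon_i-\bar W(\hat\alpha-\alpha). \tag{9}
$$
By Lemma A.5 and the covariance bound on the errors, the middle term has norm $\lesssim H/\sqrt n$.

*Step 1: the first term.* Let $h(i,j)$ be the smallest $h\le H$ with $c_h(j)\in\mathcal C_h(i)$, or $H+1$ if there is none. Fix a pair with $h(i,j)=h\le H$.

For $l<h$, the variables $W_l(i)$ and $P(c_l(j))$ are conditionally independent given $\mathcal G_{l+1}$. Their conditional means are $W_{l+1}(i)$ and $P(c_{l+1}(j))$. Conditioning successively and using Lemma A.4(b),
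$$
\mathbf E[W(i)D_j\mid\mathcal G_{h+1}]=\mathbf E[W_h(i)P(c_h(j))\mid\mathcal G_{h+1}]=1. \tag{10}
$$

Define
$$
\zeta_{ih}=\sum_{j:h(i,j)=h}V_{ij}\big(W(i)D_j-1\big).
$$
If $h(i,j)=h\ge2$, then $\rho(i,j)>t_{h-1}$. Hence $|\zeta_{ih}|\le\psi(t_{h-1})(|W(i)|+1)$, where we read $\psi(t_0)$ as one.

Let $h\le H$ and condition on $\mathcal G_{h+1}$. By (10), $\zeta_{ih}$ is centered. It depends only on the draws for the cells in $\mathcal C_h(i)$, their descendants, and the units they contain. So $\zeta_{ih}$ and $\zeta_{i'h}$ are uncorrelated unless $\mathcal C_h(i)$ and $\mathcal C_h(i')$ share a cell. For each $i$, this happens for $O(r_h^d)$ units $i'$. Lemma A.5 gives
$$
\Big\|\frac1n\sum_i\zeta_{ih}\Big\|_2\lesssim r_h^{d/2}\,\psi(t_{h-1})\,\frac H{\sqrt n}.
$$
For $h=H+1$, the triangle inequality bounds the same norm by $C\psi(t_H)H$. Summing over $h$ and using (7) and $r_1\lesssim1$, the first term of (9) has norm $\lesssim H/\sqrt n$.

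*Step 2: the last term.* Repeat Step 1 for the units in $A$, with $U(i)D_j$ in place of $W(i)D_j-1$ and the bound $|U(i)|\le\beta_n$. Including the errors, we obtain
$$
\Big\|\frac1{n_A}\sum_{i\in A}U(i)(Y_i-\alpha)\Big\|_2\lesssim\beta_n\,n_A^{-1/2}\le\beta_n\,n^{-1/2+\kappa/8}. \tag{11}
$$

Let $\bar U=n_A^{-1}\sum_{i\in A}U(i)$. The increments in (3) are conditionally centered, so $\mathbf E[\bar W]=0$ and $\mathbf E[\bar U]=1$. We use McDiarmid's inequality [14]: if a function of independent arguments changes by at most $\delta_k$ when the $k$th argument changes, then it deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum_k\delta_k^2)$.

Group the cells' draws by height-$H$ ancestor. The groups are independent, and each affects the weights of $O(n/m)$ units. There are $O(m)$ groups affecting $\bar W$, so for $\bar W$ we have $\sum_k\delta_k^2\lesssim\beta_n^2/m$. There are $O(n^{-\kappa/4}m)$ groups affecting $\bar U$, so for $\bar U$ we have $\sum_k\delta_k^2\lesssim\beta_n^2n^{\kappa/4}/m$. Since $m\gtrsim n^\kappa$, the event
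$$
\{|\bar W|\le n^{-\kappa/4},\ \bar U\ge1/2\}
$$
fails with probability at most $4\exp(-n^{\kappa/2-o(1)})$.

On this event, $|\hat\alpha-\alpha|$ is at most twice the absolute value of the average in (11). Off it, $|\bar W(\hat\alpha-\alpha)|\le2\beta_n$. The last term of (9) therefore has norm $\lesssim\beta_nn^{-1/2-\kappa/8}=o(n^{-1/2})$. The theorem follows from $H\le3L_n+1$. ∎

### A.3 Proof of Theorem 3

Let $\ell=n^{2/(4\gamma+d)}$. Then $n=\ell^{2\gamma+d/2}$ and $\ell=o(N)$, and the claimed rate is $\ell^{-\gamma}$.

*(a)* Use the grid of side $\ell$ as clusters. Leave each cluster untreated with probability $\eta=\ell^{-d/2}$. For $t\in\{0,1\}$, let $T_{ti}$ indicate that every unit in $\mathcal N(i,\ell/4)$ has assignment $t$. Define
$$
\hat\mu_1=\frac1n\sum_i\frac{T_{1i}Y_i}{\mathbf E[T_{1i}]}.
$$
Let $\hat\mu_0$ be the mean outcome of the units with $T_{0i}=1$, or zero if there are none. The estimator is $\hat\mu_1-\hat\mu_0$.

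The ratios $T_{1i}/\mathbf E[T_{1i}]$ are bounded, with mean one and variance $O(\eta)$. Each is independent of all but $O(\ell^d)$ of the others. When $T_{1i}=1$, we have $|f_i(\mathbf D)-f_i(\mathbf 1)|\le\psi(\ell/4)$. Therefore
$$
\|\hat\mu_1-\alpha-\theta_n\|_2\lesssim\ell^{-\gamma}+\sqrt{\eta\ell^d/n}+n^{-1/2}\lesssim\ell^{-\gamma}.
$$

There are $\asymp n/\ell^d$ complete cubes. Each untreated one contains $\gtrsim\ell^d$ units with $T_{0i}=1$. By the binomial Chernoff bound, $\sum_iT_{0i}\gtrsim\eta n=\ell^{2\gamma}$ except with probability $\exp(-\ell^{2\gamma-d}/C)$. When this holds, the mean squared error of $\hat\mu_0$ for $\alpha$, given $\mathbf D$, is $O(\ell^{-2\gamma})$. It is $O(1)$ for every $\mathbf D$. Since $2\gamma>d$, part (a) follows.

*(b)* Partition the lattice into boxes $B$ of diameter at most $\ell$, each with $\asymp\ell^d$ units. Let each $u_B$ have half-width $1/2$, and let $u$ have half-width $\ell^{-\gamma}/2$. Set $\alpha=u$ and, for $i\in B$,
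$$
f_i(\mathbf z)=u_Bz_i-u\,\mathbf 1\{\mathbf z\text{ treats some unit of }B\}.
$$
This model lies in the non-additive class, and $\theta_n=\sum_B(|B|/n)u_B-u$.

Given $\mathbf D$, let $n_0$ be the number of units in entirely untreated boxes. The column of $\mathbf X$ for $u$ indicates those units, and the column for $u_B$ indicates the treated units of $B$. These supports are disjoint, so $\mathbf X'\mathbf X$ is diagonal. By Lemma A.1, the conditional risk is at least a constant times
$$
\frac{n_0\ell^d}{n^2}+\frac1{n_0+\ell^{2\gamma}}\ =\ n_0\ell^{-4\gamma}+\frac1{n_0+\ell^{2\gamma}}\ \ge\ \frac12\,\ell^{-2\gamma}. \tag{12}
$$

*(c)* Let the clusters be $C_1,C_2,\dots$, and put $\Lambda=(1-p)\sum_k|C_k|^2$. We use two additive priors.

First take $\alpha=0$ and $\mathbf V$ diagonal, with $V_{ii}=u_k$ for $i\in C_k$ and each $u_k$ of half-width one. Untreated clusters have zero columns in $\mathbf X$. Lemma A.1 gives average risk $\gtrsim\Lambda/n^2$.

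Next, let $\boldsymbol\Pi$ be the matrix that averages within the boxes of part (b). Take $\alpha=-pu$ and $\mathbf V=u\boldsymbol\Pi$, with $u$ of half-width $\ell^{-\gamma}$. Then $\theta_n=u$ and $\mathbf X=\boldsymbol\Pi\mathbf D-p\mathbf 1$, so
$$
\mathbf E\|\mathbf X\|^2=p(1-p)\sum_B\sum_k\frac{|B\cap C_k|^2}{|B|}\lesssim\Lambda\ell^{-d}.
$$
Lemma A.1 and Jensen's inequality give average risk $\gtrsim(\Lambda\ell^{-d}+\ell^{2\gamma})^{-1}$.

The two bounds are the two terms of (12) with $n_0$ replaced by $\Lambda\ell^{-d}$. Their maximum is therefore $\gtrsim\ell^{-2\gamma}$. ∎
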